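# Staggered Preprocessing in Real-time Estimation: How Many Distinct Delays Do Identical Sensors Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor that computes longer delivers data that are more accurate but older. If all sensors in a network are identical, it seems natural to give them the same preprocessing delay. We determine when this choice is optimal up to a constant factor, and how many distinct delays are needed when it is not. We consider stabilizable and detectable continuous-time linear systems, reliable links, noise intensity inversely proportional to the preprocessing delay, and fusion delays independent of the preprocessing. Performance is the mean squared error in excess of that of ideal sensors. First, we estimate this excess from both sides, uniformly over all delays for which it is small. The estimate involves two integers: the relative degree $r$ and the largest order $m$ of a zero on the imaginary axis. Second, we prove that a common delay is order-optimal if and only if $m\le r$. Third, for $m>r$ we find the exact error exponent achievable with $k$ distinct delays, and show that it increases strictly with $k$. A large network of $V$ identical sensors then needs $\log_{2m-1}\log V+O(1)$ distinct delays to be order-optimal. For a damped mass driven by a colored force and monitored by accelerometers, with negligible communication and fusion delays, staggering reduces the order of the error from $V^{-1/5}$ to $V^{-1/3}$.

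## I. Introduction

Sensors with onboard processors can run anytime algorithms [1], whose output improves with the runtime. In real-time estimation this improvement has a price, because the monitored system keeps moving while the sensor computes. Ballotta, Schenato, and Carlone [2] formalized the trade-off through *processing networks*, in which the preprocessing delay of each node is a design variable.

Their exact analysis assigns one delay to all nodes of a homogeneous network. In their simulations, two almost identical sensors receive the same optimal delay, which they regard as intuitive. Yet a designer could also *stagger* identical nodes, so that some report quickly and others report accurately. This paper asks how much staggering can gain, and how many different delays it takes to collect the gain.

**Related work on processing networks** starts with [2], [3], which optimize a common delay for scalar systems. For multivariate systems, [2] evaluates the cost of given delays and proposes a greedy search without suboptimality bounds. The work [4] lets identical sensors operate in different modes (raw, processing, or asleep) and learns the allocation by reinforcement learning. In [5], processing times and transmissions are co-designed for agents that monitor separate phenomena. The idea of combining fast, coarse components with slow, accurate ones is also central to the "diversity-enabled sweet spots" of layered control [6], [7]. To our knowledge, no earlier work characterizes the systems for which identical sensors must be staggered, or determines the number of delays required.

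**Related work on accurate filtering and cheap control** studies the limit of vanishing measurement noise, or dually of vanishing control weight. Kwakernaak and Sivan [8] and Francis [9] determined when the limiting cost is zero, and [10] analyzes the limiting filtering error. The associated time scales are studied in [11], [12]. These works use a noise level that is constant in time. In a staggered network, the noise level depends on the age of the data and may span many orders of magnitude. Optimizing it requires bounds that are uniform over all such dependences.

**This paper makes three contributions**, all for the continuous-time model of Section II.

First, we reduce the excess error of an arbitrary set of delays, when it is small, to an explicit scalar expression, up to constant factors (Section III). The system may be multivariate, unstable, and nonminimum-phase.

Second, we show that the answer depends on two integers attached to the transfer matrix from process noise to sensor output (Section IV). If the largest order $m$ of an imaginary zero does not exceed the relative degree $r$, one delay is order-optimal. Otherwise, no fixed number of delays is.

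Third, for $m>r$ we obtain the exact exponent for every number of delays. We then derive the number of delays needed by a large network, the size of every near-optimal delay when processors are fast, and the effect on sensor selection. Section V shows that the phenomenon already occurs in a three-dimensional mechanical system. Proofs are in the appendices.

## II. Staggered Preprocessing: Problem Formulation

We use a multivariate version of the continuous-time model in [2, Sec. III], with one delay per node. The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Unless stated otherwise, constants depend only on the system and on the communication parameter in (3).

### A. Network Model

**Dynamical system:** The state $x_t\in\mathbb R^n$ obeys
$$dx_t=Ax_t\,dt+G\,dw_t,\qquad Q\doteq GG^T,\tag{1}$$
where $w$ is a standard Brownian motion.

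**Nodes:** There are $V$ identical sensors. With preprocessing delay $\tau_i>0$, sensor $i$ produces
$$z^{(i)}_t=Cx_t+v^{(i)}_t,\tag{2}$$
where $v^{(i)}$ is Gaussian white noise of intensity $(b/\tau_i)I$. All noises are independent. Small $b$ corresponds to fast processors. We take $0<b\le1$ and set $B\doteq V/b\ge1$.

**Assumption 1.** The pair $(A,G)$ is stabilizable, the pair $(A,C)$ is detectable, and $H(s)\doteq C(sI-A)^{-1}G$ is not identically zero.

This assumption is in force throughout.

**Communication network:** Links are reliable. We treat both communication delays proposed in [2], and distinguish them by an index $\kappa$:
$$\tau_c(\tau)\equiv\tau_c\ge0\quad(\kappa=1),\qquad\qquad \tau_c(\tau)=c/\tau,\ c>0\quad(\kappa=0).\tag{3}$$
The infimum $D$ of $\tau+\tau_c(\tau)$ is $\tau_c$ in the first model and $2\sqrt c$ in the second. The *lag* of node $i$ is $a_i\doteq\tau_i+\tau_c(\tau_i)-D$.

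In the second model we require $\tau_i\ge\sqrt c$. Nothing is lost, since replacing a smaller $\tau_i$ by $c/\tau_i$ preserves the lag and reduces the noise. Then $\tau_i=h(a_i)$ for an increasing function $h$. We have $h(a)=a$ if $\kappa=1$, and $a+\sqrt c\le h(a)\le a+2\sqrt c$ if $\kappa=0$. In both cases,
$$h(a)\ge a,\qquad h(a)\asymp a^\kappa\ \text{ on }(0,1],\qquad h(a)\asymp a\ \text{ on }[1,\infty).\tag{4}$$

**Fusion center:** Each data stream adds a constant fusion delay $\tau_f\ge0$. The center runs the optimal steady-state estimator on all processed data.

### B. Optimal Staggering

**Precision profile:** Let $\bar D\doteq D+V\tau_f$. The data available about the state $\bar D+t$ time units ago have total precision
$$g(t)\doteq\frac1b\sum_{i:\,a_i\le t}h(a_i)\le Bh(t).\tag{5}$$
More generally, a *profile* is a nonnegative, nondecreasing, right-continuous function on $[0,\infty)$ that takes finitely many values, the last of which is $\bar g>0$.

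For $q>0$, let $P_q\succeq0$ be the solution of $AP+PA^T+Q=qPC^TCP$ for which $A-qPC^TC$ is Hurwitz. It exists by Assumption 1. The Kalman–Bucy covariance is $P(g)\doteq\Pi(0)$, where
$$-\dot\Pi=A\Pi+\Pi A^T+Q-g(t)\,\Pi C^TC\Pi,\qquad \Pi(t)=P_{\bar g}\ \text{ for large }t.\tag{6}$$
After an open-loop prediction of length $\bar D$, the mean squared error is
$$J=\operatorname{tr}\Big(e^{A\bar D}P(g)e^{A^T\bar D}+\int_0^{\bar D}e^{At}Qe^{A^Tt}dt\Big).\tag{7}$$

**Performance metric:** Part of this error cannot be removed by any sensor. Let $P_\circ\doteq\lim_{q\to\infty}P_q$, and let $J_\circ$ be (7) with $P_\circ$ and $D$ in place of $P(g)$ and $\bar D$. The *excess error* is
$$e(g)\doteq\operatorname{tr}\big(P(g)-P_\circ\big).$$
Appendix A shows that $P_\circ$ exists and that
$$J-J_\circ\asymp e(g)+V\tau_f\ \text{ if }V\tau_f\le1,\qquad J-J_\circ\gtrsim1\ \text{ otherwise}.\tag{8}$$

**Problem 1 (Optimal staggering).** Find the order of
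$$E_k(V,b)\doteq\inf\{e(g):\ \tau_1,\dots,\tau_V\text{ take at most }k\text{ distinct values}\}.$$

Thus $E_1$ corresponds to the best common delay, and $E_*\doteq E_V$ is the unrestricted optimum. A family of designs is *order-optimal* if its excess error is within a constant factor of $E_*$.

## III. Error Analysis for Arbitrary Delays

Let $\rho$ be the normal rank of $H$, and let $\sigma(\omega)$ be the $\rho$-th largest singular value of $H(i\omega)$. There are distinct real numbers $\omega_j$ (possibly none) and integers $r,m_j\ge1$ such that
$$\min\{1,\sigma(\omega)\}\asymp\frac{\prod_j|\omega-\omega_j|^{m_j}}{(1+|\omega|)^{\,r+\sum_jm_j}}\tag{9}$$
whenever $i\omega$ is not an eigenvalue of $A$. This is verified in Appendix B.

**Definition 1.** The *relative degree* is $r$. The *imaginary-zero order* is $m\doteq\max_jm_j$, with $m=0$ if there are no $\omega_j$.

For scalar $H$, these are the usual relative degree and the largest multiplicity of a zero on the imaginary axis.

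For $0<\delta\le1$, and with the convention $1/0=\infty$, define
$$\Psi_\delta(g)\doteq\delta+\frac{\delta^{1-2r}}{g(\delta)}+\int_1^{1/\delta}\frac{t^{2m-2}}{g(t)}\,dt,\qquad\Psi(g)\doteq\inf_{0<\delta\le1}\Psi_\delta(g).\tag{10}$$

**Theorem 1 (Excess error of a profile).** *Every profile $g$ satisfies*
$$\min\{1,\Psi(g)\}\lesssim e(g)\lesssim\Psi(g),$$
*with constants that depend only on $(A,G,C)$.*

*Proof.* See Appendix C. ∎

Expression (10) separates two requirements for reaching an error of order $\delta$. Data of lag at most $\delta$ must have precision of order at least $\delta^{-2r}$. In addition, the precision at lag $t$ must be of order at least $t^{2m-1}/\delta$, up to lags as long as $1/\delta$. An imaginary zero hides a narrow frequency band from the sensors, and resolving that band takes a long record of accurate data. The most accurate of these data may, however, be old.

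The second requirement peaks at $\delta^{-2m}$. Whether the fresh data already meet it depends on how $m$ compares with $r$.

*Remark 1 (Constant precision).* For $g\equiv q\ge1$, Theorem 1 gives the rate $q^{-1/(2\max\{r,m\})}$. This case belongs to the classical setting of [8]–[12], and we do not claim it as new. What we need is the uniformity over all profiles.

## IV. The Number of Distinct Delays

### A. Systems That Need One Delay

**Theorem 2 (Common delay).** *Let $m\le r$.*

1. *For all $k$, $V$, and $b$, we have $E_k(V,b)\asymp B^{-1/(2r+\kappa)}$.*
2. *Suppose, more generally, that the precision $h(a)/b$ of node $i$ is replaced by any positive nondecreasing function $h_i(a)$. There are $\varepsilon_0,L>0$, depending only on $(A,G,C)$, with the following property. If some lags achieve an excess error $\varepsilon\le\varepsilon_0$, then a common lag achieves at most $L\varepsilon$.*

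*Proof.* See Appendix D. ∎

Scalar systems have $(r,m)=(1,0)$. A constant-velocity target driven by white acceleration and observed in position has $(r,m)=(2,0)$. For these systems, a common delay loses at most a constant factor.

### B. Systems That Need Many Delays

For $m>r$, set $N\doteq2m-1\ge3$ and
$$\alpha_k\doteq\frac{N^k-1}{N^{k+1}-1+\kappa(N-1)}.\tag{11}$$
A direct computation gives
$$\frac1N-\alpha_k=\frac{(1+\kappa)(N-1)}{N\big(N^{k+1}-1+\kappa(N-1)\big)}\asymp N^{-k}.\tag{12}$$
Hence $\alpha_k$ increases strictly from $\alpha_1=1/(2m+\kappa)$ towards $1/(2m-1)$.

**Theorem 3 (Exponent with $k$ delays).** *Let $m>r$. With constants independent of $k$, $V$, and $b$,*
$$E_k(V,b)\gtrsim B^{-\alpha_k}\ \text{ always},\qquad E_k(V,b)\lesssim\begin{cases}B^{-\alpha_k},&V\ge2k,\\ kB^{-\alpha_k},&k\le V<2k.\end{cases}$$

*Proof.* See Appendix D. ∎

Theorems 2 and 3 together show that a common delay is order-optimal, uniformly in $V$ and $b$, if and only if $m\le r$. If $m>r$, every additional delay improves the exponent.

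For fixed $k$, the delays that attain the bound have order $B^{\theta_1},\dots,B^{\theta_k}$, where
$$\theta_1=-\kappa\alpha_k,\qquad\theta_{j+1}=\frac{1-\alpha_k+\theta_j}{N}.\tag{13}$$
These exponents satisfy $\theta_1\le0<\theta_2<\dots<\theta_{k+1}=\alpha_k$. For a fixed network with fast processors, this pattern is forced.

**Corollary 1 (Fast processors).** *Let $m>r$. Fix $V\ge2$ and $L\ge1$, and take $k=V$ in (13). For small enough $b$, any delays $\tau_1\le\dots\le\tau_V$ with $e(g)\le LE_*$ are pairwise distinct and satisfy*
$$\tau_j\asymp b^{-\theta_j},\qquad j=1,\dots,V.$$
*The constants may also depend on $V$ and $L$.*

*Proof.* See Appendix E. ∎

*Remark 2 (Sensitivity).* For scalar systems with constant communication and fusion delays, faster processors call for shorter preprocessing [2, Prop. 1]. Corollary 1 shows the opposite trend for all nodes but one: their delays diverge as $b\to0$.

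### C. Performance *vs.* Network Size

**Corollary 2 (Large networks).** *Let $m>r$, fix $b$, and let $V\to\infty$. Then $E_*\asymp V^{-1/(2m-1)}$. For every sufficiently large fixed $L$, the least $k$ such that $E_k\le LE_*$ is*
$$\log_{2m-1}\log V+O(1).$$
*The constants may also depend on $b$ and $L$.*

*Proof.* See Appendix E. ∎

Recursions like (13), and the resulting doubly logarithmic count, also appear in the unrelated problem of batched bandits [13].

A positive fusion delay penalizes large networks, which is why [2] couples preprocessing with sensor selection. The advantage of staggering survives this coupling.

**Corollary 3 (Sensor selection).** *Let $m>r$, fix $b$ and $k$, and let $\tau_f\to0^+$. Optimize $J$ over both the number of sensors and their delays. With at most $k$ distinct delays,*
$$\inf(J-J_\circ)\asymp\tau_f^{\,\alpha_k/(1+\alpha_k)}.$$
*In particular, a common delay gives the exponent $1/(2m+1+\kappa)$. With unrestricted delays, $\inf(J-J_\circ)\asymp\tau_f^{1/(2m)}$. The constants may also depend on $b$ and $k$.*

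*Proof.* See Appendix E. ∎

Appendix F treats the noise model $b/\tau^\gamma$.

## V. Example: A Network of Accelerometers

Consider a damped mass with position $p$, driven by a colored force $\phi$:
$$\ddot p+2\dot p+p=\phi,\qquad d\phi=-\phi\,dt+dw.$$
The state is $(p,\dot p,\phi)$, and each sensor measures the acceleration $\phi-2\dot p-p$. Then
$$H(s)=\frac{s^2}{(s+1)^3},\qquad r=1,\qquad m=2.$$
The double zero comes from measuring acceleration, so $(r,m)$ is the same for any positive mass, damping, stiffness, and correlation time.

Here $P_\circ=0$ (Remark 3 in Appendix C). Without communication and fusion delays, the excess error is therefore the entire mean squared error.

**TABLE I.** Exponent $\alpha_k$ for the accelerometer network.

| Distinct delays $k$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Constant communication delay | 1/5 | 2/7 | 13/41 | 20/61 | 1/3 |
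| Communication delay $c/\tau$ | 1/4 | 4/13 | 13/40 | 40/121 | 1/3 |

Take $\tau_c=\tau_f=0$. For fixed $b$, reaching a small error $\varepsilon$ requires order $\varepsilon^{-5}$ sensors with a common delay, and order $\varepsilon^{-3}$ with staggering.

The effect is already present with two sensors. As $b\to0$, the best common delay gives an error of order $b^{1/5}$. The choice $\tau_1\asymp b^{2/7}$, $\tau_2\asymp b^{-1/7}$ gives order $b^{2/7}$.

## VI. Conclusions and Future Work

In the model of Section II, identical sensors can share a delay at a constant-factor loss exactly when $m\le r$. Otherwise each additional delay improves the error exponent, and a large network needs a doubly logarithmic number of them.

These results identify orders of magnitude, and the leading constants remain open. We have also not treated packet loss or fusion delays that depend on the preprocessing. Finally, a fixed sampling period limits the shortest useful lag, so the discrete-time problem needs a separate analysis.

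## Appendix A. The Dual Control Problem

Appendices A and B adapt classical tools from singular control and factorization theory [9], [14]–[16]. We write $|\cdot|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_t$ and $\|\cdot\|$ are those of $L^2[0,t]$ and $L^2[0,\infty)$, and a hat denotes the Laplace transform.

Consider
$$\dot\lambda=A^T\lambda+C^Tu,\qquad\lambda(0)=\xi.$$
Call $u$ *admissible* if $u,\lambda\in L^2$, which implies $\lambda(t)\to0$. Where $g=0$, the term $|u|^2/g$ is zero if $u=0$ and infinite otherwise. For a control of finite cost, (6) gives
$$|G^T\lambda|^2+\frac{|u|^2}{g}+\frac{d}{dt}\big(\lambda^T\Pi\lambda\big)=\frac{|u+gC\Pi\lambda|^2}{g}.$$
The feedback $u=-gC\Pi\lambda$ is admissible, so
$$\xi^TP(g)\xi=\min_{u\text{ admissible}}\int_0^\infty\Big(|G^T\lambda|^2+\frac{|u|^2}{g}\Big)dt.\tag{14}$$

In particular, $P_q$ is nonincreasing in $q$, and $P_\circ$ exists. Letting $q\to\infty$ in the algebraic Riccati equation yields
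$$CP_\circ=0,\qquad Q_\circ\doteq AP_\circ+P_\circ A^T+Q\succeq0.$$
Write $Q_\circ=G_\circ G_\circ^T$ with $G_\circ$ of full column rank, and set $H_\circ\doteq C(sI-A)^{-1}G_\circ$. We need three facts.

*The spectrum is unchanged.* With $R=(i\omega I-A)^{-1}$, we have $R(Q_\circ-Q)R^*=-P_\circ R^*-RP_\circ$. Since $CP_\circ=0$,
$$H_\circ(i\omega)H_\circ(i\omega)^*=H(i\omega)H(i\omega)^*.\tag{15}$$
In particular, $Q_\circ\ne0$.

*The pair $(A,G_\circ)$ is stabilizable.* Suppose $z^*A=s_0z^*$ with $\operatorname{Re}s_0\ge0$, and $z^*G_\circ=0$. Then
$$0=z^*Q_\circ z=2(\operatorname{Re}s_0)\,z^*P_\circ z+|G^Tz|^2.$$
Thus $z^*G=0$, and Assumption 1 gives $z=0$.

*The floor separates from the cost.* We have $\frac d{dt}(\lambda^TP_\circ\lambda)=\lambda^T(Q_\circ-Q)\lambda$. Hence every admissible control satisfies
$$\|G^T\lambda\|^2=\xi^TP_\circ\xi+\|G_\circ^T\lambda\|^2.\tag{16}$$

It follows that $P(g)\succeq P_\circ$. We now sum (14) over the coordinate vectors. From here on, $\lambda$ and $u$ are matrix-valued and $\lambda(0)=I$. We obtain
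$$e(g)=\min_{u\text{ admissible}}\Big(\|y\|^2+\int_0^\infty\frac{|u|^2}{g}dt\Big),\qquad y\doteq G_\circ^T\lambda.\tag{17}$$

Finally, the derivative of $e^{At}P_\circ e^{A^Tt}+\int_0^te^{At'}Qe^{A^Tt'}dt'$ is $e^{At}Q_\circ e^{A^Tt}$. Therefore
$$J-J_\circ=\operatorname{tr}\big(e^{A\bar D}(P(g)-P_\circ)e^{A^T\bar D}\big)+\int_D^{\bar D}|e^{At}G_\circ|^2dt.$$
The matrices $e^{\pm At}$ are bounded on $[D,D+1]$ and $G_\circ\neq0$, which proves (8).

## Appendix B. Reduction to a Scalar Factor

By detectability, there is $K$ such that $F\doteq A^T+C^TK$ is Hurwitz. Write $u=K\lambda+v$. Admissible controls correspond exactly to $v\in L^2$, and
$$\hat y=G_\circ^T(sI-F)^{-1}+T\hat v,\qquad T(s)\doteq G_\circ^T(sI-F)^{-1}C^T.\tag{18}$$

Let $\mathcal R$ be the ring of real proper rational functions whose poles lie in $\operatorname{Re}s<0$. It is a principal ideal domain, so its matrices have a Smith form [16]. Specifically, a matrix over $\mathcal R$ of full normal row rank $\varrho$ can be written as
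$$U\,[\,\operatorname{diag}(d_1,\dots,d_\varrho)\ \ 0\,]\,W,$$
where $U^{\pm1}$ and $W^{\pm1}$ are over $\mathcal R$, and $d_j$ divides $d_{j+1}$ in $\mathcal R$.

**Lemma 1.** *Relation (9) holds. With its parameters, the function*
$$d(s)\doteq\frac{\prod_j(s-i\omega_j)^{m_j}}{(s+1)^{\,r+\sum_jm_j}}$$
*belongs to $\mathcal R$. There are a matrix $X$ and rows $\ell,\chi$ over $\mathcal R$ such that*
$$TX=dI,\qquad\ell T=d\chi,$$
*and $\ell$ vanishes neither on the imaginary axis nor at infinity.*

*Proof.* We first show that $T(s_0)$ has full row rank if $\operatorname{Re}s_0>0$. Suppose that $\eta^*T(s_0)=0$ with $|\eta|=1$. By (18), every admissible control has
$$\frac{\|y\|}{\sqrt{2\operatorname{Re}s_0}}\ge|\eta^*\hat y(s_0)|=|\eta^*G_\circ^T(s_0I-F)^{-1}|>0.$$
But (17) with $g\equiv q$ gives controls with $\|y\|^2\le\operatorname{tr}(P_q-P_\circ)\to0$, a contradiction.

Take the Smith form of $T$, and let $d=d_\varrho$. Each $d/d_j$ is bounded on $\operatorname{Re}s\ge0$, so the $\varrho$-th singular value of $T(s)$ is comparable to $|d(s)|$ there. Hence $d$ has no zeros in the open right half-plane. It vanishes at infinity because $T$ is strictly proper. After absorbing a unit of $\mathcal R$ into $W$, it has the stated form for some $r,\omega_j,m_j$.

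Let $\ell$ be the last row of $U^{-1}$, let $\chi$ be row $\varrho$ of $W$, and set
$$X=W^{-1}\begin{bmatrix}\operatorname{diag}(d/d_j)\\0\end{bmatrix}U^{-1}.$$
These have the required properties.

It remains to prove (9) for the parameters of $d$. Put $M\doteq I+C(sI-F^T)^{-1}K^T$, so that $T^T=MH_\circ$. The matrix $[M\ \ T^T]$ has full row rank at infinity, where $M=I$.

It also has full row rank at each $i\omega$. Indeed, suppose $\eta^*$ annihilates it, and let $z^*=\eta^*C(i\omega I-F^T)^{-1}$. Then
$$z^*K^T=-\eta^*,\qquad z^*G_\circ=0,\qquad z^*(i\omega I-A)=\eta^*C+z^*K^TC=0.$$
Stabilizability gives $z=0$, and so $\eta=0$.

By compactness, $M(I+H_\circ H_\circ^*)M^*$ lies between two positive multiples of $I$ along the imaginary axis. Thus $Z\doteq M(I+H_\circ H_\circ^*)^{1/2}$ and its inverse are bounded there, and
$$T^T=Z\,(I+H_\circ H_\circ^*)^{-1/2}H_\circ.$$
By (15), $H$ and $H_\circ$ have the same nonzero singular values. Therefore $\varrho=\rho$ and $|d(i\omega)|\asymp\sigma(\omega)/\sqrt{1+\sigma(\omega)^2}$, which gives (9). ∎

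## Appendix C. Proof of Theorem 1

The main step is to find how much control energy must be spent *by each time* to make $\|y\|^2$ of order $\delta$. One control turns out to meet all these lower bounds at once, up to a constant.

Let $\mu_\delta$ be the measure with a point mass $\delta^{1-2r}$ at $\delta$ and with density $t^{2m-2}$ on $[1,1/\delta]$. Then $\Psi_\delta(g)=\delta+\int d\mu_\delta/g$. We have $\mu_\delta[0,t]=0$ for $t<\delta$, and
$$\mu_\delta[0,t]\asymp\delta^{1-2r}+\bar t^{\,2m-1}\quad\text{for }t\ge\delta,\qquad\bar t\doteq\min\{\max\{t,1\},1/\delta\}.\tag{19}$$

**Lemma 2 (Sufficient energy).** *For every $0<\delta\le1$, there is an admissible control with $\|y\|^2\lesssim\delta$ and $\|u\|_t^2\lesssim\mu_\delta[0,t]$ for all $t$.*

*Proof.* Apply $u=0$ on $[0,\delta)$. This contributes $O(\delta)$ to $\|y\|^2$ and leads to the bounded state $\xi=e^{A^T\delta}$. Restart the clock there, and define
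$$\hat f_0\doteq G_\circ^T(sI-F)^{-1}\xi,\qquad\Phi(s)\doteq\frac1{(1+\delta s)^r}\prod_j\Big(\frac{s-i\omega_j}{s-i\omega_j+\delta}\Big)^{m_j}.$$
Such multipliers are a standard way to invert an outer factor approximately [16]. Since $\Phi/d\in\mathcal R$, the choice $\hat v=-(\Phi/d)X\hat f_0$ is admissible. It gives $\hat y=(1-\Phi)\hat f_0$.

Each factor of $\Phi$ has modulus at most one on the imaginary axis. Hence
$$|1-\Phi(i\omega)|\le\frac{r\delta|\omega|}{\sqrt{1+\delta^2\omega^2}}+\sum_j\frac{m_j\delta}{\sqrt{\delta^2+(\omega-\omega_j)^2}}.$$
Also $|\hat f_0(i\omega)|\lesssim1/(1+|\omega|)$. Parseval's identity now gives $\|y\|^2\lesssim\delta$.

Next, $\hat u=K(sI-F)^{-1}(\xi+C^T\hat v)+\hat v$, so
$$|\hat u(s)|\lesssim\frac{1+|\Phi(s)/d(s)|}{|s+1|},\qquad\operatorname{Re}s\ge0.$$
Let $0<\nu\le1$ and $\Omega\doteq1+2\sum_j|\omega_j|$. Then
$$|\hat u(\nu+i\omega)|^2\lesssim\begin{cases}\omega^{-2}+\omega^{2r-2}(1+\delta^2\omega^2)^{-r},&|\omega|\ge\Omega,\\[2pt]1+\sum_j\big((\nu+\delta)^2+(\omega-\omega_j)^2\big)^{-m_j},&|\omega|<\Omega.\end{cases}$$
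Parseval's identity on the line $\operatorname{Re}s=\nu$ yields
$$\int_0^\infty e^{-2\nu t'}|u(t')|^2dt'\lesssim\delta^{1-2r}+\sum_j(\nu+\delta)^{1-2m_j}.$$
Taking $\nu=1/\max\{t,1\}$ gives $\|u\|_t^2\lesssim\delta^{1-2r}+\bar t^{\,2m-1}$. Restoring the initial wait can only decrease $\|u\|_t$, and makes it zero for $t<\delta$. The claim follows from (19). ∎

*Remark 3.* In Section V, $A$ is Hurwitz. The same construction then applies with $G$ in place of $G_\circ$, and with $K=0$, $d=H$, $X=1$. It makes $\|G^T\lambda\|$ arbitrarily small, so (16) gives $P_\circ=0$.

**Lemma 3 (Necessary energy).** *There are $c_1,\delta_0\in(0,1]$ such that, for $0<\delta\le\delta_0$, every admissible control with $\|y\|^2\le c_1\delta$ satisfies $\|u\|_t^2\gtrsim\mu_\delta[0,t]$ for all $t$.*

*Proof.* We repeatedly use that a proper stable filter is bounded on $L^2[0,t]$, uniformly in $t$, by causality.

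Choose $K_1$ such that $A^T+K_1G_\circ^T$ is Hurwitz. Then
$$\dot\lambda=(A^T+K_1G_\circ^T)\lambda-K_1y+C^Tu.$$
Since $\|y\|\le1$ and $v=u-K\lambda$, we get
$$\|v\|_t\lesssim1+\|u\|_t.\tag{20}$$

Let $y_\ell$ and $f$ have Laplace transforms $\ell\hat y$ and $\ell G_\circ^T(sI-F)^{-1}$. By (18), the function $\zeta\doteq y_\ell-f$ satisfies
$$\hat\zeta=d\chi\hat v.\tag{21}$$
Also $\|y_\ell\|\lesssim\sqrt{c_1\delta}$. The function $f$ is independent of the control, is continuous, and decays exponentially. Because $G_\circ^T$ has full row rank, $f(0)=\ell(\infty)G_\circ^T\ne0$ and $\hat f(i\omega_j)\ne0$ for each $j$.

Fix $c_1$ so small that $\|y_\ell\|/\sqrt\delta$ is at most one quarter of $|f(0)|$ and of each $|\hat f(i\omega_j)|$.

*Short times.* For small $\delta_0$, we have $\|f\|_\delta\ge|f(0)|\sqrt\delta/2$, and so $\|\zeta\|_\delta\gtrsim\sqrt\delta$.

By (21), $\zeta$ is obtained by passing $v$ through the proper stable filter $(s+1)^rd\chi$ and then through $(s+1)^{-r}$. The impulse response of the latter has $L^1[0,\delta]$ norm at most $\delta^r$. Thus $\|\zeta\|_\delta\lesssim\delta^r\|v\|_\delta$, and $\|v\|^2_\delta\gtrsim\delta^{1-2r}$. After decreasing $\delta_0$, (20) gives
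$$\|u\|_\delta^2\gtrsim\delta^{1-2r}.\tag{22}$$
If $m=0$, this completes the proof.

*Long times.* Let $m\ge1$, and choose $j$ with $m_j=m$. Define $\hat\psi\doteq\hat\zeta/(s-i\omega_j)^m$. The filter $d\chi/(s-i\omega_j)^m$ is proper and stable, so $\|\psi\|_t\lesssim\|v\|_t$. On the other hand,
$$\frac{(m-1)!}{t^{m-1}}\,e^{-i\omega_jt}\psi(t)=\int_0^t\Big(1-\frac{t'}t\Big)^{m-1}e^{-i\omega_jt'}\big(y_\ell(t')-f(t')\big)\,dt'.$$
For $t\le1/\delta$, the contribution of $y_\ell$ has norm at most $\sqrt t\,\|y_\ell\|\le|\hat f(i\omega_j)|/4$. By dominated convergence, the contribution of $f$ tends to $-\hat f(i\omega_j)$ as $t\to\infty$. Hence there is a constant $t_0$ such that $|\psi(t)|\gtrsim t^{m-1}$ on $[t_0,1/\delta]$.

Integrating gives $\|v\|_t^2\gtrsim t^{2m-1}$ on $[2t_0,1/\delta]$. By (20), there is a constant $t_1\ge1$ such that
$$\|u\|_t^2\gtrsim t^{2m-1},\qquad t_1\le t\le1/\delta.\tag{23}$$
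Decrease $\delta_0$ so that $1/\delta_0\ge t_1$. In view of (19), the claim follows from (22) for $\delta\le t\le t_1$. It follows from (22) and (23) for $t_1\le t\le1/\delta$, and by monotonicity for larger $t$. ∎

**Proof of Theorem 1.** The superlevel sets of $1/g$ are initial intervals of $[0,\infty)$. By the layer-cake formula, any two measures with $\mu[0,t]\le L\mu'[0,t]$ for all $t$ therefore satisfy $\int d\mu/g\le L\int d\mu'/g$.

Apply this comparison to $|u|^2dt$ and $\mu_\delta$, where $u$ is the control of Lemma 2. By (17), $e(g)\lesssim\Psi_\delta(g)$ for every $\delta$.

Conversely, let $u$ attain the minimum in (17). We have $e(g)>0$, because $y$ is continuous and $y(0)\ne0$. If $e(g)>c_1\delta_0$, the lower bound is immediate. Otherwise, Lemma 3 applies with $\delta=e(g)/c_1$, and
$$\Psi(g)\le\delta+\int\frac{d\mu_\delta}g\lesssim e(g)+\int_0^\infty\frac{|u|^2}{g}dt\le2e(g).\qquad∎$$

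## Appendix D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Since $m\le r$,
$$\int_1^{1/\delta}t^{2m-2}dt\le\delta^{1-2r}.\tag{24}$$

For part 1, (4) and (5) show that every design has
$$\Psi_\delta(g)\gtrsim\delta+\delta^{1-2r-\kappa}/B\ge B^{-1/(2r+\kappa)}.$$
By (24), the common lag $\delta=B^{-1/(2r+\kappa)}$ has $\Psi_\delta\lesssim\delta$. Theorem 1 gives the claim.

For part 2, take $\varepsilon_0$ so small that Theorem 1 forces $\Psi(g)<1$. Then $\Psi_\delta(g)\lesssim\varepsilon$ for some $\delta$. Give every node the lag $\delta$. The new profile satisfies $g'(t)=\sum_ih_i(\delta)\ge g(\delta)$ for $t\ge\delta$. By (24), $\Psi_\delta(g')\le2\Psi_\delta(g)$, and Theorem 1 applies again. ∎

**Proof of Theorem 3.** Let $S_k\doteq N^{-1}+\dots+N^{-k}$. Then (11) can be written as
$$\alpha_k=\frac{S_k}{1+S_k+\kappa N^{-k}}.\tag{25}$$

*Lower bound.* List the distinct lags as $a_1<a_2<\cdots$, and pad the list with $\infty$ up to index $k+1$. Suppose that $\Psi_\delta(g)\le\varepsilon\le1$. Then $a_1\le\delta\le\varepsilon$, and the second term of (10) gives
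$$1\le\delta^{1-2r}\le\varepsilon g(\delta)\lesssim\varepsilon B\varepsilon^\kappa.\tag{26}$$
Restricting the integral in (10) to $[t/2,t)$ gives
$$t^N\lesssim\varepsilon\,g(t^-),\qquad2\le t\le1/\varepsilon.\tag{27}$$

Define $\eta_1\doteq\varepsilon^\kappa$, and $\eta_j\doteq\min\{\max\{a_j,1\},1/\varepsilon\}$ for $2\le j\le k+1$. We claim that, for a constant $L_1\ge1$,
$$\eta_{j+1}^N\le L_1\varepsilon B\,\eta_j,\qquad j=1,\dots,k.\tag{28}$$
If $\eta_{j+1}<2$, this follows from (26) and $\eta_j\ge\eta_1$. Otherwise, $\eta_{j+1}\le\min\{a_{j+1},1/\varepsilon\}$. Every node counted in $g(\eta_{j+1}^-)$ then has lag at most $\min\{a_j,1/\varepsilon\}$. By (4), $g(\eta_{j+1}^-)\lesssim B\eta_j$, and (27) proves the claim.

Since $\eta_{k+1}=1/\varepsilon$, iterating (28) yields
$$\varepsilon^{-1}\le(L_1\varepsilon B)^{S_k}\,\varepsilon^{\kappa N^{-k}}.$$
By (25), $\varepsilon\ge(L_1B)^{-\alpha_k}\ge B^{-\alpha_k}/L_1$. Hence $\min\{1,\Psi(g)\}\ge B^{-\alpha_k}/L_1$, and Theorem 1 gives the lower bound.

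*Upper bound.* Let $\delta\doteq B^{-\alpha_k}$ and $x_j\doteq B^{\theta_j}$. By (13) and (25),
$$x_1=\delta^\kappa,\qquad x_{j+1}^N=\delta Bx_j,\qquad x_{k+1}=1/\delta.\tag{29}$$
Set $a_1\doteq\delta$, and $a_j\doteq2^{j-k-1}x_j$ for $2\le j\le k+1$.

Suppose first that $V\ge2k$. For $2\le j\le k$, assign the lag $a_j$ to $\lceil2^{j-k}V/8\rceil$ nodes. This uses at most $V/4+k\le3V/4$ nodes. Assign the lag $a_1$ to the others. By (4), $g(\delta)\gtrsim B\delta^\kappa$ and
$$g(t)\gtrsim4^{j-k}Bx_j\qquad\text{for }t\ge a_j,\quad1\le j\le k.$$

Each $t\in[1,1/\delta)$ lies in some interval $[a_j,a_{j+1})$: take the largest $j\le k$ with $a_j\le t$. Therefore
$$\int_1^{1/\delta}\frac{t^{N-1}}{g(t)}dt\lesssim\sum_{j=1}^k\frac{a_{j+1}^N}{4^{j-k}Bx_j}=\delta\sum_{j=1}^k2^{(N-2)(j-k)}\le2\delta.$$
Since $2r+\kappa\le N$ and $\alpha_k<1/N$, we also have
$$\frac{\delta^{1-2r}}{g(\delta)}\lesssim\delta\,B^{\alpha_k(2r+\kappa)-1}\le\delta.$$
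Thus $\Psi_\delta(g)\lesssim\delta$, with a constant independent of $k$.

If $k\le V<2k$, assign at least one node to each of the $k$ lags. Each group contains at least $V/(2k)$ nodes, so the lower bounds on $g$ lose at most a factor of order $k$. Theorem 1 completes the proof in both cases. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 1.** By Theorem 3, $E_*\asymp B^{-\alpha_V}$ and $E_{V-1}/E_*\to\infty$. The lags are therefore distinct for small $b$. By Theorem 1, we have $\Psi_\delta(g)\le\varepsilon\le1$ for some $\delta$ and some $\varepsilon\asymp B^{-\alpha_V}$.

Compare (28) with (29), taking $k=V$. Forward induction from $\eta_1\asymp x_1$ gives $\eta_j\lesssim x_j$. Backward induction from $\eta_{V+1}\asymp x_{V+1}$ gives $\eta_j\gtrsim x_j$.

For $2\le j\le V$, we have $0<\theta_j<\alpha_V$. Hence $2<\eta_j<1/\varepsilon$ for small $b$, so $a_j=\eta_j$ and $\tau_j=h(a_j)\asymp x_j$.

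Finally, $\tau_1\le h(\varepsilon)\lesssim x_1$. Applying (27) at $t=a_2$ gives $x_2^N\lesssim\varepsilon B\tau_1$, and hence $\tau_1\gtrsim x_1$. ∎

**Proof of Corollary 2.** Theorem 3 gives $E_*\gtrsim B^{-\alpha_V}\ge B^{-1/N}$. Let $k_0\doteq\lceil\log_N\log B\rceil$, so that $V\ge2k_0$ for large $V$. By (12), $(1/N-\alpha_{k_0})\log B\lesssim1$. Thus $E_*\le E_{k_0}\lesssim B^{-1/N}$. This proves the rate, and shows that $k_0$ delays suffice when $L$ is large enough.

Conversely, $E_k\le LE_*$ implies $B^{1/N-\alpha_k}\lesssim L$. By (12), $N^{-k}\log B$ is then bounded, so $k\ge\log_N\log B-O(1)$. ∎

**Proof of Corollary 3.** For fixed $\alpha>0$, the minimum of $V^{-\alpha}+V\tau_f$ over positive integers has order $\tau_f^{\alpha/(1+\alpha)}$. This order is attained at $V=\lceil\tau_f^{-1/(1+\alpha)}\rceil$, for which $V\to\infty$ and $V\tau_f\to0$. By (8), the claims follow from Theorem 3 with $\alpha=\alpha_k$, and from the bounds in the preceding proof with $\alpha=1/N$. ∎

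## Appendix F. Other Power Laws for Preprocessing

The supplementary material of [2] also considers the noise intensity $b/\tau^\gamma$. When accuracy improves quickly enough, finitely many delays can be order-optimal even though $m>r$.

**Proposition 1.** *Let $m>r$, and let the noise intensity be $(b/\tau^\gamma)I$ with $\gamma>0$. Define*
$$S_k\doteq\frac1N\sum_{j=0}^{k-1}\Big(\frac\gamma N\Big)^j,\qquad\frac1{\beta_k}\doteq1+\kappa(\gamma-N)+\frac{1+\kappa}{S_k}.$$
*For $V\ge k$, with constants that may also depend on $k$ and $\gamma$,*
$$E_k(V,b)\asymp B^{-\min\{\beta_k,\ 1/(2r+\kappa\gamma)\}}.$$
*Some fixed number of delays is order-optimal, uniformly in $V$ and $b$, if and only if $2(m-r)<(1+\kappa)\gamma$.*

*Proof.* The profile is (5) with $h^\gamma$ in place of $h$. As in Theorem 2, the first two terms of (10) give
$$E_*\gtrsim B^{-1/(2r+\kappa\gamma)}.\tag{30}$$
The proof of (28) now gives $\eta_{j+1}^N\lesssim\varepsilon B\eta_j^\gamma$. Iterating,
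$$\varepsilon^{-1}\lesssim(\varepsilon B)^{S_k}\,\varepsilon^{\kappa(\gamma/N)^k}.$$
Since $(\gamma/N)^k=1+(\gamma-N)S_k$, this means $\varepsilon\gtrsim B^{-\beta_k}$. Together with (30) and Theorem 1, it proves the lower bound.

For the upper bound, let $\alpha$ be the claimed exponent and $\delta=B^{-\alpha}$. Define $x_1=\delta^\kappa$ and $x_{j+1}^N=\delta Bx_j^\gamma$. Since $\alpha\le\beta_k$, we have $x_{k+1}\ge1/\delta$. Assign at least $\lfloor V/k\rfloor$ nodes to each of the lags $\delta,x_2,\dots,x_k$.

As in Appendix D, the integral in (10) is bounded by a constant times $\sum_{j=1}^kx_{j+1}^N/(Bx_j^\gamma)=k\delta$. The second term of (10) is $O(\delta)$ because $\alpha(2r+\kappa\gamma)\le1$. Theorem 1 gives the upper bound.

It remains to prove the last claim. The sequence $1/\beta_k$ decreases strictly.

- If $\gamma<N$, its limit is $2m-\gamma$. This is below $2r+\kappa\gamma$ exactly when $2(m-r)<(1+\kappa)\gamma$.
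- If $\gamma\ge N$, its limit is $1+\kappa(\gamma-N)<2r+\kappa\gamma$. In this case $2(m-r)<(1+\kappa)\gamma$ also holds.

Thus, when $2(m-r)<(1+\kappa)\gamma$, some fixed $k$ attains (30) for all $V\ge k$, and $E_k=E_*$ for $V<k$. Otherwise, the exponent of $E_k$ is $\beta_k$ for every $k$. It increases strictly, so no fixed $k$ is order-optimal. ∎
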